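# On the role of the constant rank condition in M-stationarity for MPECs: a counterexample and two sharp thresholds

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J53, 90C30, 90C33, 90C46.

*Key words and phrases.* Mathematical programs with equilibrium constraints, M-stationarity, calmness, constant rank constraint qualification, disjunctive constraints.

**Abstract.** Consider a mathematical program with equilibrium constraints (MPEC) with a closed control set, a calm perturbation mapping, and a lower level set given by $C^2$ inequalities satisfying the Mangasarian-Fromovitz condition. Adam, Henrion and Outrata showed that, under the constant rank constraint qualification (CRCQ), each local solution is M-stationary for the KKT form of the problem at some lower level multiplier. Here stationarity is stated with the limiting normal cone to the control set. We prove that CRCQ cannot be removed. Our example is a bilevel program with three convex quadratic lower level constraints, whose control set is a union of three convex polyhedral cones. It has a unique global solution and its perturbation mapping has the Aubin property, yet its KKT form has no M-stationary point at all. Both occurrences of the number three are optimal: CRCQ is superfluous if the multiplier set has dimension at most one, and also if the control set is a union of two closed convex sets.

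## 1 Introduction

Since the work of Ye and Ye [10], calmness has been a standard assumption for deriving M-stationarity conditions for problems of the form

$$
\underset{x,y}{\text{minimize}}\ \varphi(x,y)\quad\text{subject to}\quad 0\in F(x,y)+\hat N_\Gamma(y),\quad x\in\omega. \tag{1}
$$

Here $\omega\subset\mathbb R^n$ is closed, $\varphi$ and $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ are of class $C^1$, and $\Gamma=\{y\mid q(y)\le0\}$ with $q:\mathbb R^m\to\mathbb R^s$ of class $C^2$. The resulting conditions contain the coderivative of $N_\Gamma$, which is rarely available in closed form. Explicit conditions come from the *enhanced* problem

$$
\underset{x,y,\lambda}{\text{minimize}}\ \varphi(x,y)\quad\text{subject to}\quad \mathscr L(x,y,\lambda)=0,\quad 0\le\lambda\perp q(y)\le0,\quad x\in\omega, \tag{2}
$$

where $\mathscr L(x,y,\lambda):=F(x,y)+\nabla q(y)^\top\lambda$.

Adam, Henrion and Outrata [1] combined the calmness assumption for (1) with the stationarity conditions for (2). Suppose that the lower level satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ) and CRCQ. Their main theorem then states that calmness for (1) makes each local solution M-stationary for (2) at *some* multiplier $\lambda$. We ask whether CRCQ is needed for this conclusion.

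It is known that, without CRCQ, the qualification conditions for (2) can break down. An example in the appendix of [1] has calmness for (1), but calmness for (2) at no multiplier. Gfrerer and Ye [4, Example 1] found a convex lower level for which even the Guignard condition tailored to (2) fails at every multiplier. In [5] they derived different optimality conditions, with 2-nondegeneracy in place of CRCQ. Benko and Mehlitz [2] compare stationarity for the two forms in an abstract setting, where the passage from one to the other uses further subregularity assumptions. Failure of a qualification condition does not imply failure of stationarity, however, and we know of no earlier example in which the conclusion of [1] is lost under MFCQ and calmness.

We construct such an example (Theorem 4.1) and show that it is minimal in two respects (Theorem 4.2). Consider all problems satisfying MFCQ and calmness in which the multiplier set has dimension at most $d$ and $\omega$ is a union of at most $k$ closed convex sets. CRCQ can be omitted throughout this class if and only if

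$$
d\le1\qquad\text{or}\qquad k\le2 .
$$

The examples from [1] and [4] just mentioned have two lower level constraints, so no choice of objective turns them into counterexamples.

Section 2 fixes the setting and linearizes (1). Section 3 contains the two positive results and the ingredients of the example. The main theorems follow in Section 4.

We write $\|\cdot\|$ for the Euclidean norm, $e^j$ for the unit vectors, $\mathbf 1$ for the vector of ones, $\Delta$ for the unit simplex in $\mathbb R^s$, and $t_+:=\max\{t,0\}$. For a closed convex cone $C$, its polar is $C^\circ$ and the projection onto it is $\Pi_C$.

## 2 Problem setting and preliminaries

### 2.1 Background from variational analysis

The contingent cone $T_A$, the regular normal cone $\hat N_A$ and the limiting normal cone $N_A$ of a closed set $A$ are those of [7]. Limiting normal cones to Cartesian products are computed factor by factor [7, Proposition 6.41]. For a closed set $A$ and a closed cone $Z$,

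$$
N_{T_A(x)}(0)\subset N_A(x),\qquad N_Z(\zeta)\subset N_Z(0)\cap\zeta^\perp\quad(\zeta\in Z). \tag{3}
$$

The first inclusion is part of [7, Proposition 6.27], and the second follows by scaling.

A multifunction $M$ has the *Aubin property* at $(0,\bar u)\in\operatorname{gph}M$ if there is a constant $L$ such that $\operatorname{dist}(u,M(p'))\le L\|p-p'\|$ for all $p,p'$ near $0$ and all $u\in M(p)$ near $\bar u$. It is *calm* there if this holds for $p'=0$.

MFCQ holds at $\bar y\in\Gamma$ if the active gradients are positively linearly independent. CRCQ holds if each subfamily of them has constant rank near $\bar y$. Under MFCQ we have $\hat N_\Gamma=N_\Gamma$ near $\bar y$.

### 2.2 Problem setting

Let $(\bar x,\bar y)$ be feasible for (1) and let MFCQ hold at $\bar y$. We discard the inactive constraints, so that $q(\bar y)=0$. Derivatives written without an argument are taken at the reference point. Put

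$$
M(p):=\{(x,y)\mid x\in\omega,\ p\in F(x,y)+N_\Gamma(y)\},\qquad
\Lambda:=\{\lambda\ge0\mid \mathscr L(\bar x,\bar y,\lambda)=0\},
$$

and $Q_\lambda:=\sum_i\lambda_i\nabla^2q_i(\bar y)$. By MFCQ, $\Lambda$ is a nonempty polytope.

**Definition 2.1** *A multiplier $\lambda\in\Lambda$ is* stationary *if there are $v\in\mathbb R^m$ and $w\in\mathbb R^s$ with*

$$0\in\nabla_x\varphi+(\nabla_xF)^\top v+N_\omega(\bar x),\tag{4a}$$

$$0=\nabla_y\varphi+(\nabla_yF+Q_\lambda)^\top v-(\nabla q)^\top w,\tag{4b}$$

$$\nabla q_i\,v=0\quad\text{if }\lambda_i>0,\tag{4c}$$

$$w_i\cdot\nabla q_i\,v=0\quad\text{or}\quad w_i\le0\le\nabla q_i\,v\qquad\text{if }\lambda_i=0.\tag{4d}$$

*It is* qualified *if every solution of (4) with $\nabla\varphi$ replaced by $0$ has $v=0$.*

System (4) expresses M-stationarity of $(\bar x,\bar y,\lambda)$ for (2). If inactive constraints are retained, one adds $w_i=0$ for them. Being qualified is condition (42) of [1]. The result under examination reads as follows.

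**Theorem 2.1** ([1], Theorem 4.3, statements 1 and 2) *Let $(\bar x,\bar y)$ be a local solution of (1), with MFCQ and CRCQ at $\bar y$. Then every qualified multiplier is stationary. If $M$ is calm at $(0,\bar x,\bar y)$, a stationary multiplier exists.*

### 2.3 Auxiliary results

Define the critical cone and the directional multiplier sets by

$$
K:=\{d\mid\nabla q\,d\le0,\ \langle F(\bar x,\bar y),d\rangle=0\},\qquad
\Lambda(d):=\operatorname*{argmax}_{\lambda\in\Lambda}\langle d,Q_\lambda d\rangle .
$$

**Theorem 2.2** ([4], Theorem 4; [7], Corollary 13.41) *Under MFCQ, the contingent cone to $\operatorname{gph}N_\Gamma$ at $(\bar y,-F(\bar x,\bar y))$ equals*

$$
\{(d,Q_\lambda d+d^*)\mid (d,d^*)\in\operatorname{gph}N_K,\ \lambda\in\Lambda(d)\}.
$$

*Moreover, $N_\Gamma$ is proto-differentiable there: each of these tangents is a limit of difference quotients along any prescribed sequence $t_k\downarrow0$.*

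The linearized problem lives on the closed cone

$$
Z:=T_\omega(\bar x)\times\operatorname{gph}N_K,
$$

whose elements we write as $\zeta=(u,d,d^*)$. Set

$$
g(\lambda,v):=\big(\nabla_x\varphi+(\nabla_xF)^\top v,\ \ \nabla_y\varphi+(\nabla_yF+Q_\lambda)^\top v,\ \ v\big).
$$

**Lemma 2.1** *Let $(\bar x,\bar y)$ be a local solution of (1) and let $M$ be calm at $(0,\bar x,\bar y)$. Then there is $L>0$ such that the functions $f_\lambda(\zeta):=\max_{\|v\|\le L}\langle g(\lambda,v),\zeta\rangle$ satisfy*

$$
f_\lambda(\zeta)\ge0\quad\text{for all }\zeta=(u,d,d^*)\in Z\text{ and }\lambda\in\Lambda(d).\tag{5}
$$

*Proof.* Let $x\in\omega$ and $y^*\in N_\Gamma(y)$, with $(x,y,y^*)$ near $(\bar x,\bar y,-F(\bar x,\bar y))$. Then $(x,y)\in M(F(x,y)+y^*)$. Calmness, local optimality and the local Lipschitz continuity of $\varphi$ give a constant $L$ with

$$
\varphi(x,y)+L\|F(x,y)+y^*\|\ge\varphi(\bar x,\bar y).
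$$

Choose $t_k\downarrow0$ and $u_k\to u$ with $\bar x+t_ku_k\in\omega$. By Theorem 2.2, the tangent $(d,Q_\lambda d+d^*)$ can be realized along the same $t_k$. Inserting these points, dividing by $t_k$ and passing to the limit yields

$$
\langle\nabla\varphi,(u,d)\rangle+L\|\nabla_xF\,u+(\nabla_yF+Q_\lambda)d+d^*\|\ge0 .
$$

The left-hand side is $f_\lambda(\zeta)$. □

**Lemma 2.2** *If $\lambda\in\Lambda$ and $-g(\lambda,v)\in N_Z(0)$ for some $v$, then $\lambda$ is stationary.*

*Proof.* The first component gives (4a), by (3). Let $g_2$ be the second component of $g(\lambda,v)$. By [3], the limiting normal cone to $\operatorname{gph}N_K$ at the origin is the union of the sets $(K')^\circ\times K'$, where $K'=T_K(d)\cap(d^*)^\perp$ and $(d,d^*)\in\operatorname{gph}N_K$. Thus $-g_2\in(K')^\circ$ and $-v\in K'$ for one such $K'$.

The cone $K$ is described by $\nabla q_i\,d=0$ for $\lambda_i>0$ and $\nabla q_i\,d\le0$ for $\lambda_i=0$. Since $K'$ is a face of a tangent cone to $K$,

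$$
K'=\{d'\mid\nabla q_i\,d'=0\ (i\in I_1),\ \ \nabla q_i\,d'\le0\ (i\in I_2)\}
$$

with disjoint sets $I_1\supset\operatorname{supp}\lambda$ and $I_2$. By Farkas' lemma, $g_2=(\nabla q)^\top w$ with $w_i\le0$ on $I_2$ and $w_i=0$ outside $I_1\cup I_2$. Together with $-v\in K'$, this gives (4b)–(4d). □

## 3 Stationary multipliers in the absence of CRCQ

### 3.1 Multiplier sets of dimension one

The first result places no restriction on the closed set $\omega$.

**Proposition 3.1** *Let $(\bar x,\bar y)$ be a local solution of (1), let MFCQ hold at $\bar y$ and let $M$ be calm at $(0,\bar x,\bar y)$. If $\dim\Lambda\le1$, a stationary multiplier exists.*

*Proof.* Suppose not. By Lemma 2.2 and compactness,

$$
\rho:=\min\{\operatorname{dist}(-g(\lambda,v),N_Z(0))\mid\lambda\in\Lambda,\ \|v\|\le L\}>0 .
$$

Write $\Lambda=\{\lambda^\tau:=(1-\tau)\lambda^0+\tau\lambda^1\mid\tau\in[0,1]\}$, where $\lambda^0=\lambda^1$ is allowed. Put

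$$
\chi(\zeta):=\langle d,(Q_{\lambda^1}-Q_{\lambda^0})d\rangle,\qquad
\mu(\tau):=\min\{f_{\lambda^\tau}(\zeta)\mid\zeta\in Z,\ \chi(\zeta)\ge0,\ \|\zeta\|\le1\}.
$$

The function $\mu$ is continuous and nonpositive. By (5), for $\zeta\in Z$:

- $f_{\lambda^1}(\zeta)\ge0$ if $\chi(\zeta)\ge0$;
- $f_{\lambda^0}(\zeta)\ge0$ if $\chi(\zeta)\le0$;
- $f_{\lambda^\tau}(\zeta)\ge0$ for all $\tau$ if $\chi(\zeta)=0$.

The first property gives $\mu(1)=0$. If $\mu(0)=0$, the second shows that the origin minimizes $f_{\lambda^0}$ on $Z$. Then $0\in\partial f_{\lambda^0}(0)+N_Z(0)$. This contradicts $\rho>0$, because every subgradient of $f_\lambda$ has the form $g(\lambda,v)$ with $\|v\|\le L$.

Hence $\mu(0)<0$, and there is $\tau$ with $-\rho<\mu(\tau)<0$. Let $\zeta$ attain $\mu(\tau)$. Then $\|\zeta\|=1$ by homogeneity, and $\chi(\zeta)>0$ by the third property. The function $f_{\lambda^\tau}-\mu(\tau)\|\cdot\|$ is nonnegative on $Z\cap\{\chi\ge0\}$ and vanishes at $\zeta$. So it has a local minimum on $Z$ at $\zeta$, and

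$$
0\in\partial f_{\lambda^\tau}(\zeta)-\mu(\tau)\zeta+N_Z(\zeta).
$$

In view of (3), this gives $\rho\le|\mu(\tau)|$, a contradiction. □

### 3.2 Control sets with two convex pieces

For larger multiplier sets we use a fixed point argument. It needs descent directions that depend continuously on the gradient.

**Definition 3.1** *A* descent selection *for a closed cone $T\subset\mathbb R^N$ is a continuous map $D:\mathbb R^N\to T$ such that $\langle g,D(g)\rangle\le0$ for all $g$, with equality only if $-g\in N_T(0)$.*

**Lemma 3.1** *The following cones have descent selections:*

1. *the union $T$ of two closed convex cones $T_1,T_2$;*
2. *$\operatorname{gph}N_K$, for any convex polyhedral cone $K$;*
3. *any finite product of cones having descent selections.*

*Proof.* For a closed convex cone $C$ we have $\langle g,\Pi_C(-g)\rangle=-\|\Pi_C(-g)\|^2$, and $\Pi_C(-g)=0$ exactly when $-g\in C^\circ$.

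*Statement 1.* Put $u_i:=\Pi_{T_i}(-g)$, $r:=\operatorname{dist}(-g,N_T(0))$ and

$$
D(g):=u_1+(r-\|u_1\|)_+\,u_2 .
$$

This map is continuous. If $u_1\in T_2$, then $D(g)\in T_2$. If $u_1\notin T_2$, then $T$ and $T_1$ coincide near $u_1$, so $-g-u_1\in N_T(u_1)\subset N_T(0)$. In this case $r\le\|u_1\|$ and $D(g)=u_1\in T_1$. Finally,

$$
\langle g,D(g)\rangle=-\|u_1\|^2-(r-\|u_1\|)_+\|u_2\|^2 .
$$

This vanishes only if $r=0$ or $u_1=u_2=0$. In both cases $-g\in N_T(0)$.

*Statement 2.* Let $r^1,\dots,r^l$ generate $K$. For $g=(g_1,g_2)$ and $J\subset\{1,\dots,l\}$ put

$$
K_J:=K^\circ\cap\{r^i\mid i\in J\}^\perp,\qquad \alpha_J:=\prod_{i\notin J}\langle g_1,r^i\rangle_+ ,
$$

an empty product being $1$. Define $D(g):=(d,d^*)$ by

$$
d:=\sum_i\langle-g_1,r^i\rangle_+\,r^i,\qquad d^*:=\sum_J\alpha_J\,\Pi_{K_J}(-g_2).
$$

Then $D$ is continuous, $d\in K$ and $d^*\in K^\circ$. If $\alpha_J>0$, only generators with $i\in J$ enter $d$, so $d\perp K_J$. Hence $(d,d^*)\in\operatorname{gph}N_K$. Further,

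$$
\langle g,D(g)\rangle=-\sum_i\langle-g_1,r^i\rangle_+^2-\sum_J\alpha_J\|\Pi_{K_J}(-g_2)\|^2\le0 .
$$

Suppose that equality holds. Then $-g_1\in K^\circ$. For $J:=\{i\mid\langle g_1,r^i\rangle=0\}$ we have $\alpha_J>0$, and therefore $-g_2\in K_J^\circ$. Let $\bar d:=\sum_{i\in J}r^i$. By polyhedrality, $N_K(d')\subset N_K(\bar d)=K_J$ for all $d'\in K$ near $\bar d$. So $(\bar d,0)$ is a local minimizer of $\langle g,\cdot\rangle$ on $\operatorname{gph}N_K$, and (3) gives $-g\in N_{\operatorname{gph}N_K}(0)$.

*Statement 3.* Apply the selections componentwise. □

**Proposition 3.2** *Let $(\bar x,\bar y)$ be a local solution of (1), let MFCQ hold at $\bar y$ and let $M$ be calm at $(0,\bar x,\bar y)$. If $T_\omega(\bar x)$ has a descent selection, a stationary multiplier exists.*

*Proof.* By Lemma 3.1, $Z$ has a descent selection $D$. For $\lambda\in\Lambda$ and $\|v\|\le L$, let $\zeta=(u,d,d^*):=D(g(\lambda,v))$ and

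$$
\Phi(\lambda,v):=\Lambda(d)\times\operatorname*{argmax}_{\|v'\|\le L}\langle g(\lambda,v'),\zeta\rangle .
$$

The multifunction $\Phi$ maps a nonempty compact convex set into itself. It has closed graph and nonempty convex values. By Kakutani's theorem [6] it has a fixed point $(\lambda,v)$. At this point (5) gives

$$
0\le f_\lambda(\zeta)=\langle g(\lambda,v),D(g(\lambda,v))\rangle .
$$

Hence $-g(\lambda,v)\in N_Z(0)$, and Lemma 2.2 applies. □

### 3.3 A class of bilevel programs

We now build MPECs in which two things can be prescribed approximately: the multiplier produced by a control $x$, and the vector tested against $N_\omega(0)$ in (4a).

Fix a quadratic polynomial map $H:\Delta\to\mathbb R^n$, points $\lambda^1,\dots,\lambda^n\in\Delta$, a closed cone $\omega\subset\mathbb R^n_+$ and $\varepsilon>0$. Put $\pi(x):=\sum_\kappa x_\kappa\lambda^\kappa$.

For each pair $\nu=(j,l)$ with $1\le j\le l\le s$ let $\ell_\nu(\lambda):=(\lambda_j+\lambda_l)/2$. The squares $\ell_\nu^2$ form a basis of the quadratic forms on $\mathbb R^s$. Homogenizing by means of $\sum_j\lambda_j=1$, we can write

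$$
H(\lambda)=\sum_\nu\ell_\nu(\lambda)^2H^\nu\qquad(\lambda\in\Delta)
$$

with vectors $H^\nu\in\mathbb R^n$. Set $S:=\max\{1,\sum_\nu\|H^\nu\|_\infty\}$ and $\theta:=\varepsilon/(27S^3)$.

The state is $y=(\xi,\eta,t)$, where $\xi\in\mathbb R^s$, $t\in\mathbb R$, and $\eta$ has two entries $\eta_{\nu1},\eta_{\nu2}$ for each $\nu$. Thus $m=(s+1)^2$. With $Xx:=\sum_\kappa x_\kappa(\mathbf 1+\lambda^\kappa)$ and $(Yx)_{\nu i}:=\langle H^\nu,x\rangle$, define

$$
\begin{aligned}
q_j(y)&:=\tfrac12\xi_j^2+\tfrac\theta2\sum_\nu\ell_\nu(e^j)\,(\eta_{\nu1}^2+2\eta_{\nu2}^2)-t\qquad(j=1,\dots,s),\\
F(x,y)&:=(\xi-Xx,\ \eta-Yx,\ 1),\\
\varphi(x,y)&:=\frac1{2\theta^2}\sum_\nu\big(\langle H^\nu,x\rangle-2\eta_{\nu1}+\eta_{\nu2}\big).
\end{aligned}\tag{6}
$$

The generalized equation says that $y$ minimizes $\frac12\|\xi-Xx\|^2+\frac12\|\eta-Yx\|^2+t$ over the convex set $\Gamma$. The $(\xi,t)$ part follows the pattern of [4, Example 1]. Slater's condition holds, and hence so does MFCQ at every point of $\Gamma$. The origin is feasible, with $\Lambda=\Delta$.

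The relevant approximation of $H$ is

$$
h(\lambda):=\frac1{2\theta^2}\sum_\nu\Big(1-\frac2{1+\theta\ell_\nu(\lambda)}+\frac1{1+2\theta\ell_\nu(\lambda)}\Big)H^\nu
=\sum_\nu\frac{\ell_\nu(\lambda)^2\,H^\nu}{(1+\theta\ell_\nu(\lambda))(1+2\theta\ell_\nu(\lambda))}.
$$

Since $0\le\ell_\nu\le1$ on $\Delta$,

$$
\|h(\lambda)-H(\lambda)\|_\infty\le3\theta S\le\varepsilon\qquad(\lambda\in\Delta).\tag{7}
$$

**Lemma 3.2** *For the data (6) and the reference point $(0,0)$, the following hold.*

1. *Each $x\in\omega$ has exactly one feasible state, and $M$ has the Aubin property at $(0,0,0)$.*
2. *Every $\lambda\in\Delta$ is qualified. If (4a) and (4b) have a common solution, then $-h(\lambda)\in N_\omega(0)$.*
3. *If $(x,y)$ is feasible and $\|x\|_1=1$, then $|\varphi(x,y)-\langle H(\pi(x)),x\rangle|\le\varepsilon$.*

*Proof.* *Statement 1.* The set $\Gamma$ is the epigraph of a finite convex function $\psi$ of $y':=(\xi,\eta)$. Let $p=(p',p_t)$ with $|p_t|\le1/2$. Put $\alpha:=1-p_t$ and $b:=(Xx,Yx)+p'$. The inclusion $p\in F(x,y)+N_\Gamma(y)$ holds exactly when $t=\psi(y')$ and $y'$ is the unique minimizer of $\frac12\|y'-b\|^2+\alpha\psi(y')$.

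For two such minimizers write $b_i=y_i'+\alpha_iy_i^*$ with $y_i^*\in\partial\psi(y_i')$. Monotonicity of $\partial\psi$ gives

$$
\|y_1'-y_2'\|\le\|b_1-b_2\|+|\alpha_1-\alpha_2|\,\|y_2^*\| .
$$

As $0\in\partial\psi(0)$, it also gives $\|y_2^*\|\le\|b_2\|/\alpha_2$. So $y$ is a locally Lipschitz function of $(x,p)$. Keeping $x$ fixed while varying $p$ yields the Aubin property.

*Statement 2.* We have $\nabla q_j(0)=(0,0,-1)$ for all $j$. The matrix $\nabla_yF+Q_\lambda$ is diagonal, with entries $1+\lambda_j$, $1+i\theta\ell_\nu(\lambda)$ and $0$ in the positions of $\xi_j$, $\eta_{\nu i}$ and $t$. Therefore (4b) forces

$$
v_\xi=0,\qquad v_{\nu1}=\frac1{\theta^2(1+\theta\ell_\nu(\lambda))},\qquad v_{\nu2}=\frac{-1}{2\theta^2(1+2\theta\ell_\nu(\lambda))}.
$$

With these values, (4a) becomes $0\in h(\lambda)+N_\omega(0)$. If $\nabla\varphi$ is replaced by $0$, then (4b) gives $v_\xi=0$ and $v_\eta=0$, and (4c) gives $v_t=0$.

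*Statement 3.* Let $\lambda$ be a lower level multiplier at $(x,y)$ and write $\pi:=\pi(x)\in\Delta$. The equation $\mathscr L=0$ gives

$$
\lambda\in\Delta,\qquad\xi_j=\frac{1+\pi_j}{1+\lambda_j},\qquad\eta_{\nu i}=\frac{\langle H^\nu,x\rangle}{1+i\theta\ell_\nu(\lambda)} .
$$

In particular, $\varphi(x,y)=\langle h(\lambda),x\rangle$.

Write $2q_j(y)=\xi_j^2+r_j-2t$. Then $r_j\ge0$, and $\sum_jr_j\le3\theta S^2$ because $\sum_j\ell_\nu(e^j)=1$. Some index $l$ has $\lambda_l\le\pi_l$, so $2t\ge\xi_l^2\ge1$. If $\lambda_j>\pi_j$, then constraint $j$ is active and $0<\xi_j<1$. Hence $1-\xi_j\le1-\xi_j^2\le r_j$, and

$$
\lambda_j-\pi_j=(1+\lambda_j)(1-\xi_j)\le2r_j .
$$

It follows that $\|\lambda-\pi\|_1=2\sum_j(\lambda_j-\pi_j)_+\le12\,\theta S^2$. Consequently

$$
\|H(\lambda)-H(\pi)\|_\infty\le2S\|\lambda-\pi\|_1\le24\,\theta S^3 .
$$

Adding the first bound in (7) gives a total error of at most $27\,\theta S^3=\varepsilon$. □

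### 3.4 Control sets with three convex pieces

By Lemma 3.2, we need $\langle H(\pi(x)),x\rangle$ to be positive for all $x\in\omega$ with $\|x\|_1=1$, while $-H(\Delta)$ stays away from $N_\omega(0)$.

When $\omega$ is a union of faces of an orthant, a limiting normal plays a role similar to that of a collapsible face of a simplicial complex. Wegner [9] proved a collapsibility theorem for nerves of convex sets, and Tancer [8] showed that its topological analogue fails already in the plane. This analogy suggested the use of a two-dimensional multiplier set. No result of [8, 9] is needed below.

Let $s=3$, $R:=10^6$ and $P_k:=\mathbf 1-3e^k$ for $k=1,2,3$. On $\Delta$ we use the affine coordinates

$$
z=z(\lambda):=2R(3\lambda-\mathbf 1),\qquad z_1+z_2+z_3=0 .
$$

There are $n=12$ controls, labelled $a_k$, $c_k$ and $b_{ki}$, where $k,i\in\{1,2,3\}$ and $i\ne k$. Their data are:

| label $\kappa$ | $H_\kappa$ | $\lambda^\kappa$ | $z(\lambda^\kappa)$ |
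|---|---|---|---|
| $a_k$ | $z_k^2-1$ | $(2\cdot\mathbf 1-P_k)/6$ | $-RP_k$ |
| $b_{ki}$ | $z_i$ | $(2\cdot\mathbf 1+P_k)/6$ | $RP_k$ |
| $c_k$ | $\lVert z-P_k\rVert^2-1$ | $(2\cdot\mathbf 1+P_k)/6$ | $RP_k$ |

For $\{i,j,k\}=\{1,2,3\}$ let $\sigma_k:=\{a_i,a_j,b_{ki},b_{kj},c_1,c_2,c_3\}$, and put

$$
\omega_k:=\{x\in\mathbb R^{12}_+\mid\operatorname{supp}x\subset\sigma_k\},\qquad\omega:=\omega_1\cup\omega_2\cup\omega_3 .\tag{8}
$$

The functions $H_\kappa$ with $\kappa\in\sigma_k$ are all nonnegative exactly on the sector $\{z_i\ge1,\ z_j\ge1\}$ with a neighborhood of its tip $P_k$ removed. These three regions are disjoint. Each control whose function vanishes somewhere on such a region is shared with another piece of $\omega$. This is the idea behind the next lemma.

**Lemma 3.3** *If $\lambda\in\Delta$ and $\|\tilde h-H(\lambda)\|_\infty\le1/10$, then $-\tilde h\notin N_\omega(0)$.*

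*Proof.* The set $\omega$ has only finitely many regular normal cones, so $N_\omega(0)$ is their union. Suppose that $-\tilde h\in\hat N_\omega(x)$ for some $x\in\omega$. Then, for every $k$ with $x\in\omega_k$,

$$
\tilde h_\kappa\ge0\quad(\kappa\in\sigma_k),\qquad\tilde h_\kappa=0\quad(\kappa\in\operatorname{supp}x).\tag{9}
$$

Fix such a $k$ and let $i,j$ be the other indices. The labels $a_i$ and $b_{ki}$ give $z_i^2\ge9/10$ and $z_i\ge-1/10$. Thus $z_i\ge9/10$, and likewise $z_j\ge9/10$. Since $z_1+z_2+z_3=0$, this cannot hold for two values of $k$. So $x$ belongs to exactly one piece.

We have $\tilde h_{b_{ki}},\tilde h_{b_{kj}}>0$, so these two labels are not in $\operatorname{supp}x$. If $a_i\notin\operatorname{supp}x$, then $\operatorname{supp}x\subset\{a_j,c_1,c_2,c_3\}\subset\sigma_i$, and $x$ would also belong to $\omega_i$. Hence $a_i\in\operatorname{supp}x$, and likewise $a_j\in\operatorname{supp}x$.

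Now (9) gives $|z_i-1|\le|z_i^2-1|\le1/10$, and the same for $j$. Therefore $|z_k+2|\le2/10$ and $\|z-P_k\|^2\le6/100$. But then

$$
\tilde h_{c_k}\le\tfrac6{100}-1+\tfrac1{10}<0,
$$

contrary to (9). □

**Lemma 3.4** *If $x\in\omega$ and $\|x\|_1=1$, then $E:=\langle H(\pi(x)),x\rangle\ge1/10$.*

*Proof.* By symmetry, let $x\in\omega_3$. Denote its entries at $a_i$, $b_{3i}$ and $c_l$ by $\alpha_i$, $\beta_i$ and $\gamma_l$, where $i=1,2$ and $l=1,2,3$. Put

$$
\beta:=\beta_1+\beta_2,\qquad\gamma:=\gamma_1+\gamma_2+\gamma_3,\qquad\delta_i:=\alpha_i+\beta+\gamma_3-\gamma_i .
$$

Since $P_1+P_2+P_3=0$, the point $z:=z(\pi(x))$ is

$$
z=-R(\delta_1P_1+\delta_2P_2)=R\,(2\delta_1-\delta_2,\ \ 2\delta_2-\delta_1,\ \ -\delta_1-\delta_2).\tag{10}
$$

It is a convex combination of the points $\pm RP_k$, so $\|z\|_\infty\le2R$. With $A_i:=z_i^2-1$ and $C_l:=\|z-P_l\|^2-1=\|z\|^2+6z_l+5$, we have

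$$
E=\sum_{i=1}^2(\alpha_iA_i+\beta_iz_i)+\sum_{l=1}^3\gamma_lC_l .
$$

*Case 1: $\|z\|\le30$.* Eliminating $\gamma_1$ and $\gamma_2$ gives

$$
E=\sum_{i=1}^2\big[\alpha_i(A_i+C_i)+\beta_i(z_i+C_1+C_2)-\delta_iC_i\big]+\gamma_3(C_1+C_2+C_3).
$$

The entries of $z-P_i$ sum to zero, so $\|z-P_i\|^2\ge\frac32(z_i+2)^2$. We obtain

$$
\begin{aligned}
A_i+C_i&\ge\tfrac52z_i^2+6z_i+4\ge\tfrac25,\\
z_i+C_1+C_2&=2\|z\|^2+z_i-6z_3+10\ge10-\tfrac{37}8>\tfrac35,\\
C_1+C_2+C_3&=3\|z\|^2+15>\tfrac35 .
\end{aligned}
$$

Moreover, $2(\alpha_1+\alpha_2)+3(\beta+\gamma_3)=1+\delta_1+\delta_2$. Hence

$$
E\ge\tfrac15-\sum_{i=1}^2\delta_i\big(C_i-\tfrac15\big).
$$

By (10), $|\delta_i|=|z_i-z_3|/(3R)\le15/R$. Also $|C_i-\frac15|\le33^2$. Thus $E\ge\frac15-30\cdot33^2/10^6>\frac1{10}$.

*Case 2: $\|z\|>30$ and $\gamma\ge1/10$.* Here $C_l\ge\|z\|^2/2$, while $A_i$ and $z_i$ are at least $-\|z\|$. Hence $E\ge\|z\|^2/20-\|z\|>1$.

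*Case 3: $\|z\|>30$ and $\gamma<1/10$.* All $C_l$ are positive, and $\alpha_1+\alpha_2+\beta>9/10$. For $\{i,j\}=\{1,2\}$, formula (10) gives

$$
z_i/R\ge2\alpha_i-\alpha_j+\beta-\tfrac15 .
$$

We may assume $\alpha_1\ge\alpha_2$. If $\alpha_1\ge1/5$, then $z_1/R\ge\alpha_1+\beta-\frac15\ge\frac14$, and so

$$
E\ge\tfrac15\big(R^2/16-1\big)-2R>1 .
$$

If $\alpha_1<1/5$, then $\beta>1/2$ and $z_1,z_2\ge R/10$. All terms of $E$ are then nonnegative, and $E\ge R/20$. □

## 4 Main results

We first assemble the example.

**Theorem 4.1** *There is an MPEC (1) with $n=12$, $m=16$ and $s=3$ in which $\varphi$ is linear, $F$ is the $y$-gradient of a convex quadratic function, the $q_j$ are separable convex quadratics satisfying Slater's condition, and $\omega$ is a union of three faces of $\mathbb R^{12}_+$. It has the following properties.*

1. *The origin is the unique global solution, and $\varphi(x,y)\ge\|x\|_1/20$ on the feasible set.*
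2. *$M$ has the Aubin property at $(0,0,0)$, and every multiplier in the triangle $\Lambda$ is qualified.*
3. *For no $\lambda\in\Lambda$ do (4a) and (4b) have a common solution.*
4. *No feasible point of the enhanced problem (2) is M-stationary.*

*Proof.* Take (6) with the data of Section 3.4 and $\varepsilon=1/20$. For $\tau\ge0$ write $y_\tau:=(\tau\xi,\tau\eta,\tau^2t)$. If $(x,y,\lambda)$ is feasible for (2), then

$$
\mathscr L(\tau x,y_\tau,\lambda)=0,\qquad q(y_\tau)=\tau^2q(y),\qquad\varphi(\tau x,y_\tau)=\tau\varphi(x,y).\tag{11}
$$

Lemmas 3.2 and 3.4 give $\varphi\ge1/20$ at feasible points with $\|x\|_1=1$. Statement 1 follows from (11) and the uniqueness of the state. Statement 2 is contained in Lemma 3.2. Statement 3 follows from Lemma 3.2, estimate (7) and Lemma 3.3.

For statement 4, let $(x,y,\lambda)$ be feasible and M-stationary. Then (4a) and (4b) hold at this point with some $v$, $w$ and some normal $x^*\in N_\omega(x)$, and $\langle w,q(y)\rangle=0$. Put $\dot y:=(\xi,\eta,2t)$. Differentiating (11) at $\tau=1$ gives

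$$
\nabla_xF\,x+\nabla_y\mathscr L(x,y,\lambda)\,\dot y=0,\qquad\nabla q(y)\,\dot y=2q(y),\qquad\langle\nabla\varphi,(x,\dot y)\rangle=\varphi(x,y).
$$

Also $\langle x^*,x\rangle=0$ by (3). Multiplying (4a) by $x$ and (4b) by $\dot y$ and adding, we obtain $\varphi(x,y)=0$. So $(x,y)$ is the origin, which statement 3 excludes. □

The next theorem gives the extent to which CRCQ can be removed from the existence statement of Theorem 2.1.

**Theorem 4.2** *Consider local solutions $(\bar x,\bar y)$ of problems (1) such that MFCQ holds at $\bar y$ and $M$ is calm at $(0,\bar x,\bar y)$.*

1. *A stationary multiplier exists if $\dim\Lambda\le1$. This holds in particular if at most two lower level constraints are active.*
2. *A stationary multiplier exists if $T_\omega(\bar x)$ is a finite product of cones, each a union of two closed convex cones. This holds in particular if $\omega$ is a union of two closed convex sets.*
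3. *Let $d\ge0$ and $k\ge1$ be integers. A stationary multiplier exists in all such problems with $\dim\Lambda\le d$ and with $\omega$ a union of at most $k$ closed convex sets if and only if $d\le1$ or $k\le2$.*

We comment on the two theorems before giving the remaining proof.

Theorem 4.1 shows that both assertions of Theorem 2.1 are false without CRCQ, even if the qualification conditions of both are imposed together. The coderivative conditions of [10] for (1) do hold in the example, since $M$ is calm. The loss occurs in the passage to (2).

The sign conditions (4c) and (4d) play no part in the failure at the solution. Passing to C-stationarity or weak stationarity therefore does not help, as long as the limiting normal cone to $\omega$ is kept. Nor does the example depend on an exact tuning of the objective. Adding $\langle c,x\rangle$ with $\|c\|_\infty\le1/40$ replaces $h$ by $h+c$, to which Lemma 3.3 still applies. All of Theorem 4.1 persists, with growth constant $1/40$.

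On the positive side, statement 2 covers complementarity, vanishing and switching conditions imposed on disjoint pairs of control variables, since each pair then ranges over a union of two convex cones.

*Proof of Theorem 4.2.* Statement 1 is Proposition 3.1. With two active constraints, $\Lambda$ lies on a line because MFCQ gives $\nabla q\ne0$.

Statement 2 follows from Lemma 3.1 and Proposition 3.2. For the special case, the contingent cone to a union of two closed convex sets is the union of the contingent cones to those pieces which contain $\bar x$.

These two statements give the sufficiency in statement 3. For $d\ge2$ and $k\ge3$, the problem of Theorem 4.1 belongs to the class in question and has no stationary multiplier. □
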